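# One-bit consensus+innovations estimation over unknown, non-stationary links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed recursive estimation of a vector $\boldsymbol\theta^*\in\mathbb R^M$ when the communication noise need not be symmetric, integrable, stationary or additive. In the proposed consensus+innovations estimator, each agent stores only its estimate and broadcasts one bit per step. The bit is the sign of a sinusoid of the estimate, with a random frequency and phase that the agents share and that are independent of the current link noise.

We prove almost sure (a.s.) convergence on every directed graph in which $\boldsymbol\theta^*$ is observable upstream of each agent, provided that each link has a nonnegative conditional gain with positive lower time average. For additive noise, even if chosen adaptively, it suffices that the noise be bounded at a positive fraction of times. If the gain condition holds on windows of length $t/\log t$ and the step-size constants are large, the error is of order $t^{-1/2}$, and it is asymptotically normal for every fixed noise sequence of this kind.

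Under the window condition, suppose also that the graph is undirected and connected, the gains are reciprocal, the observation noise has finite variance and the global Gram matrix is known. With slowly varying parameters, every agent then matches centralized least squares up to $o(t^{-1/2})$ a.s.

*Keywords:* distributed estimation; consensus+innovations; heavy-tail noise; arbitrarily varying channels; asymptotic efficiency.

## 1 Introduction

We study a network of agents that repeatedly take noisy linear measurements of an unknown vector $\boldsymbol\theta^*$. In a consensus+innovations estimator, each agent keeps one running estimate. It corrects this estimate at every step, using its latest measurement and its neighbors' latest messages.

Jakovetic, Vukovic, Bajovic, Sahu and Kar [1] showed that such an estimator tolerates heavy-tail communication noise if each received difference passes through an odd nonlinearity. They prove a.s. convergence and asymptotic normality on undirected graphs, for additive noise that is symmetric, integrable and independent identically distributed (i.i.d.) in time. Their recursion can be inconsistent without symmetry. Its asymptotic variance can also exceed the centralized one by a factor proportional to the network size (see Section 4).

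In this paper, we weaken the hypotheses of these results and strengthen their conclusion. The memory, the innovation term and the $1/(t+1)$ step-size stay the same, but we change the message and the consensus term. We prove the following.

1. The estimates converge a.s. on directed graphs, over unknown links that may be chosen adaptively. Apart from observability, we need only nonnegative conditional link gains with positive lower time average (Theorem 1).
2. With a windowed gain condition and large step-size constants, the error is of order $t^{-1/2}$ in probability. It is asymptotically normal if the links also obey a strong law of large numbers, as every deterministic sequence does. Stationary ergodic links need no window condition (Theorem 2). In the model of [1], the covariance can be made strictly smaller than that of [1].
3. With the window condition, reciprocal gains and finite observation variance, slowly varying parameters make all agents follow a centralized recursion up to $o(t^{-1/2})$ a.s. If the Gram matrix is known, that recursion can be taken to be least squares (Theorem 3). Neither the link noise nor the topology then enters the covariance.

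The additional resource is shared randomness, whose current value must be independent of the current link noise. Theorem 1 is impossible without shared randomness (Remark 2).

We next compare with earlier work. The closest extension of [1] is reference [2] (see also [3]). It adds heavy-tail observation noise, correlation between the two noises and a mean square rate, but retains undirected graphs and symmetric i.i.d. link noise. Reference [4] treats linear consensus with finite-variance link noise. References [5, 6] attain the centralized covariance by letting consensus dominate innovations, an idea that we reuse, but their links carry no additive noise. Reference [7] gives a one-bit consensus+innovations estimator for undirected graphs on which the bits arrive uncorrupted. Reference [8] attains the Cramér–Rao bound in one-bit recursive identification. To our knowledge, the conclusions above were not available for a consensus+innovations recursion under our link assumptions.

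Several ingredients come from other settings. Sinusoidal consensus appears in [9], and phase signalling for robust estimation in [10]. The identity behind Lemma 1 is that of random Fourier features [11], in the square-wave form of [12]. Random inputs are used against almost arbitrary regression noise in [13, 14]. Shared randomness is the classical remedy for arbitrarily varying channels [15], where it is used with block codes; our agents neither buffer nor decode. The mixed norm in Lemma 2 follows [16].

**Paper organization.** Section 2 gives the model and the estimator. Section 3 states and proves the theorems. Section 4 gives examples, and Section 5 concludes. Auxiliary results are in the supplementary material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\otimes$ for the Kronecker product and $\Rightarrow$ for convergence in law. For $\mathbf y\in\mathbb R^{MN}$ with blocks $\mathbf y_i\in\mathbb R^M$, let $\|\mathbf y\|_*=\max_i\|\mathbf y_i\|$. The same symbol denotes the induced matrix norm. We set $\operatorname{sign}(0)=1$. The constant $C$ may change from line to line.

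## 2 Model and Algorithm

Subsection 2.1 describes the observations and links. Subsection 2.2 gives the estimator and the assumptions.

### 2.1 Problem model

At time $t=0,1,\dots$, agent $i\in\{1,\dots,N\}$ observes

$$z_i^t=\mathbf h_i^\top\boldsymbol\theta^*+n_i^t. \tag{1}$$

Let $\mathbf n^t=(n_i^t)_i$, let $\mathbf H$ be the $N\times MN$ block diagonal matrix with blocks $\mathbf h_i^\top$, and let $\mathbf G=\sum_i\mathbf h_i\mathbf h_i^\top$ be the Gram matrix. The network is a directed graph. Arc $(i,j)$ points from $j$ to $i$, and $\Omega_i$ is the set of in-neighbors of $i$.

Agent $j$ broadcasts a symbol $q_j^t\in\{-1,1\}$. The *state* of arc $(i,j)$ is a pair of real random variables $Y_{ij}^t(\pm1)$, and agent $i$ receives $y_{ij}^t=Y_{ij}^t(q_j^t)$. The additive link of [1] is $Y_{ij}^t(q)=q+\xi_{ij}^t$. We use it once per step, whereas [1] uses it $M$ times. The agents know neither the states nor their laws.

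### 2.2 Proposed algorithm and technical assumptions

The agents share an i.i.d. sequence $(\boldsymbol\omega_t,\phi_t)$. The phase $\phi_t$ is uniform on $[0,2\pi)$. The frequency is $\boldsymbol\omega_t=\sqrt{E_t}\,\mathbf Z_t$, where $E_t$ is exponential with mean one and $\mathbf Z_t\sim\mathcal N(\mathbf 0,\mathbf I_M)$. These three variables are independent. Agent $i$ computes

$$\vartheta_i^t=\lambda_t\boldsymbol\omega_t^\top\mathbf x_i^t+\phi_t,\qquad q_i^t=\operatorname{sign}(\cos\vartheta_i^t). \tag{2}$$

Starting from a deterministic $\mathbf x_i^0$, it updates

$$\mathbf x_i^{t+1}=\mathbf x_i^t-\alpha_t\Big(\frac{\pi b_t}{2\lambda_t}\,\boldsymbol\omega_t\sin\vartheta_i^t\sum_{j\in\Omega_i}\Psi(y_{ij}^t)-a\,\mathbf h_i\Psi_{\rm o}(z_i^t-\mathbf h_i^\top\mathbf x_i^t)\Big). \tag{3}$$

Here $\alpha_t=1/(t+1)$, the numbers $a,b_t,\lambda_t$ are positive, and $\Psi:\mathbb R\to[-1,1]$ is measurable. We denote by $\mathbf e^t$ the vector with blocks $\mathbf e_i^t=\mathbf x_i^t-\boldsymbol\theta^*$.

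Let $\{\mathcal F_t\}$ be a filtration such that $\mathbf n^t$, $\boldsymbol\omega_t$, $\phi_t$ and the link states at time $t$ are $\mathcal F_{t+1}$-measurable. Since the input is binary,

$$\Psi(y_{ij}^t)=\mu_{ij}^t+g_{ij}^tq_j^t, \tag{4}$$

where $\mu_{ij}^t$ and $g_{ij}^t$ are half the sum and half the difference of $\Psi(Y_{ij}^t(1))$ and $\Psi(Y_{ij}^t(-1))$. We call $g_{ij}^t$ the *gain* and $\kappa_{ij}^t=\mathbb E[g_{ij}^t\mid\mathcal F_t]$ the *conditional gain*.

**Assumption 1. Network model:** For each $i$, the vectors $\mathbf h_j$ of the agents that have a directed path to $i$, including $i$, span $\mathbb R^M$.

**Assumption 2. Observation model:** The vectors $\mathbf n^t$ are identically distributed, and $\mathbf n^t$ is independent of $\mathcal F_t$. With $f_i(u)=-\mathbb E\,\Psi_{\rm o}(n_i^t-u)$, one of the following holds.

1. $\Psi_{\rm o}$ is the identity, and $\mathbf n^t$ has zero mean and finite variance.
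2. $\Psi_{\rm o}$ is bounded and nondecreasing, $f_i(0)=0$, and $f_i'(0)$ exists and is positive for every $i$.

These cases cover the observation models of [1] and [2], respectively. In both, the ratio $f_i(u)/u$, read as $f_i'(0)$ at zero, is bounded. It is also bounded away from zero on bounded sets.

**Assumption 3. Communication model:**

1. The pair $(\boldsymbol\omega_t,\phi_t)$ is independent of the $\sigma$-field generated by $\mathcal F_t$, $\mathbf n^t$ and the link states at time $t$.
2. On every arc, $\kappa_{ij}^t\ge0$ for all $t$.
3. On every arc, $\liminf_t t^{-1}\sum_{s<t}g_{ij}^s>0$ a.s.

Some results need a local version of the last condition.

**Assumption 4. Window condition:** There is a constant $\kappa_0>0$ such that, a.s. on every arc,

$$\liminf_{t\to\infty}\frac{\log t}{t}\sum_{t\le s<t+t/\log t}g_{ij}^s\ge\kappa_0 .$$

The martingale strong law gives $\sum_{s<t}(g_{ij}^s-\kappa_{ij}^s)=o(t^{2/3})$ a.s. Hence $g$ and $\kappa$ are interchangeable in Assumptions 3(3) and 4.

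**Remark 1.** Take additive noise and $\Psi=\tanh$. Then $g_{ij}^t$ is positive, and it is bounded away from zero when $|\xi_{ij}^t|\le R$. Thus Assumption 3(2) is automatic. Assumption 3(3) holds if, for some unknown $R$, the times with $|\xi_{ij}^t|\le R$ have positive lower density. An adversary may choose the noise knowing $\boldsymbol\theta^*$, all current estimates and observations, and the whole past.

If $\xi_{ij}^t$ is independent of $\mathcal F_t$ and has any fixed law, then $\kappa_{ij}^t$ is a positive constant, so Assumption 4 holds too. The models of [1, 2], on connected graphs, therefore satisfy all four assumptions.

## 3 Main results

Subsections 3.1 and 3.2 treat constant $b_t$ and $\lambda_t$. Subsection 3.3 lets them grow.

### 3.1 Almost sure convergence

**Theorem 1 (Almost sure convergence).** *Let Assumptions 1–3 hold, and let $b_t=b$ and $\lambda_t=\lambda$. For any $a,b,\lambda>0$, the iterates of (3) satisfy $\mathbf x_i^t\to\boldsymbol\theta^*$ a.s. for every $i$.*

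Assumption 1 is necessary for any estimator. Indeed, when the noises do not depend on $\boldsymbol\theta^*$, the data of agent $i$ depend on it only through the upstream values $\mathbf h_j^\top\boldsymbol\theta^*$.

**Setting up the proof.** For nonnegative weights $w=(w_{ij})$ and $c=(c_i)$, define the matrix $\mathbf A(w,c)$ by

$$[\mathbf A(w,c)\mathbf y]_i=\sum_{j\in\Omega_i}w_{ij}(\mathbf y_i-\mathbf y_j)+c_i\mathbf h_i\mathbf h_i^\top\mathbf y_i. \tag{5}$$

The first lemma shows that a link affects the strength of the mean consensus step, but not its direction.

**Lemma 1.** *Under Assumptions 2 and 3,*

$$\mathbf e^{t+1}=(\mathbf I-\alpha_t\mathbf A_t)\mathbf e^t+\alpha_t\boldsymbol\gamma_t,\qquad \mathbf A_t=\mathbf A(w^t,c^t), \tag{6}$$

*with $\mathcal F_t$-measurable weights*

$$w_{ij}^t=\frac{b_t\kappa_{ij}^t}{(1+\lambda_t^2\|\mathbf e_i^t-\mathbf e_j^t\|^2/2)^2},\qquad c_i^t=a\frac{f_i(\mathbf h_i^\top\mathbf e_i^t)}{\mathbf h_i^\top\mathbf e_i^t}. \tag{7}$$

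*Here $\boldsymbol\gamma_t=\boldsymbol\nu_t+\boldsymbol\eta_t$ is a sum of two martingale differences, with $\mathbb E[\|\boldsymbol\nu_t\|^2\mid\mathcal F_t]\le C$ and $\|\boldsymbol\eta_t\|\le C(b_t/\lambda_t)(1+\|\boldsymbol\omega_t\|)$. If $\Psi_{\rm o}$ is the identity, then $\boldsymbol\nu_t=a\mathbf H^\top\mathbf n^t$.*

*Proof.* Put $\mathbf d=\mathbf e_i^t-\mathbf e_j^t$, so that $\vartheta_i^t=\vartheta_j^t+\lambda_t\boldsymbol\omega_t^\top\mathbf d$. For a uniform angle $\vartheta$ and fixed $u$,

$$\mathbb E\sin(\vartheta+u)=0,\qquad \mathbb E[\operatorname{sign}(\cos\vartheta)\sin(\vartheta+u)]=\tfrac2\pi\sin u .$$

By (4) and Assumption 3(1), averaging $\Psi(y_{ij}^t)\sin\vartheta_i^t$ over $\phi_t$ therefore gives $\frac2\pi g_{ij}^t\sin(\lambda_t\boldsymbol\omega_t^\top\mathbf d)$.

Next, $\mathbb E\cos(\boldsymbol\omega_t^\top\mathbf v)=(1+\|\mathbf v\|^2/2)^{-1}$. Differentiating in $\mathbf v$ gives

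$$\mathbb E[\boldsymbol\omega_t\sin(\boldsymbol\omega_t^\top\mathbf v)]=(1+\|\mathbf v\|^2/2)^{-2}\,\mathbf v .$$

So the term of arc $(i,j)$ in (3) has conditional mean $w_{ij}^t\mathbf d$. The innovation has conditional mean $-c_i^t\mathbf h_i\mathbf h_i^\top\mathbf e_i^t$. Let $\boldsymbol\nu_t$ be the centered innovation and $-\boldsymbol\eta_t$ the centered consensus term. The bounds follow from Assumption 2 and $|\Psi|\le1$. □

We will often use the following estimate. Suppose $\mathbf y^{r+1}=(\mathbf I-\mathbf P_r)\mathbf y^r+\mathbf p_r$, where each $\mathbf I-\mathbf P_r$ is nonexpansive in some norm. Then, in that norm,

$$\big\|\mathbf y^t-(\mathbf I-\mathbf P_{t-1})\cdots(\mathbf I-\mathbf P_s)\mathbf y^s\big\|\le\Big(1+\sum_{r=s}^{t-1}\|\mathbf P_r\|\Big)\max_{s\le r\le t}\Big\|\sum_{l=s}^{r-1}\mathbf p_l\Big\|. \tag{8}$$

To see this, subtract the partial sum $\mathbf Q_r=\sum_{l=s}^{r-1}\mathbf p_l$ from $\mathbf y^r$. The difference obeys the same recursion with input $-\mathbf P_r\mathbf Q_r$.

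The weights (7) are unbalanced and time-varying, so the quadratic Lyapunov function of [1] need not decrease. We use $\|\cdot\|_*$ instead.

**Lemma 2.** *Let Assumption 1 hold, and let all weights lie in $[0,L]$.*

1. *For all $\alpha\ge0$ below a positive threshold that is uniform in the weights, $\|\mathbf I-\alpha\mathbf A(w,c)\|_*\le1$. For measurable weights, the flow of $\dot{\mathbf y}=-\mathbf A(w(\tau),c(\tau))\mathbf y$ is nonexpansive in $\|\cdot\|_*$.*
2. *Suppose every weight has integral at least $\varepsilon>0$ over each interval $[(k-1)T,kT]$, $k=1,\dots,N$. Then the flow over $[0,NT]$ has norm at most $\rho<1$, where $\rho$ depends only on $L,T,\varepsilon$, the graph and the $\mathbf h_i$.*

*Proof.* Block $i$ of $(\mathbf I-\alpha\mathbf A)\mathbf y$ is $\mathbf D_i\mathbf y_i+\alpha\sum_jw_{ij}\mathbf y_j$, where $\mathbf 0\preceq\mathbf D_i\preceq(1-\alpha\sum_jw_{ij})\mathbf I$ for small $\alpha$. This proves the first inequality. It follows that the locally Lipschitz function $\|\mathbf y(\tau)\|_*$ has a nonpositive derivative almost everywhere (a.e.).

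The weight functions allowed in part 2 form a weak-* sequentially compact set. The flow is continuous on this set: solutions are uniformly Lipschitz, and any uniform limit solves the limiting integral equation. It therefore suffices to exclude a solution with $\|\mathbf y(\tau)\|_*=1$ on all of $[0,NT]$.

For such a solution let $p_i=1-\|\mathbf y_i\|^2\ge0$. Then, a.e.,

$$\dot p_i=2c_i(\mathbf h_i^\top\mathbf y_i)^2+\sum_{j\in\Omega_i}w_{ij}\big(p_j-p_i+\|\mathbf y_i-\mathbf y_j\|^2\big)\ge-NLp_i. \tag{9}$$

So a positive $p_i$ stays positive, and the nonempty set $\{i:p_i(\tau)=0\}$ can only shrink. It thus equals a fixed set $U$ throughout one of the $N$ intervals.

On that interval, for $i\in U$, every term in (9) is nonnegative and so vanishes a.e. Hence $\dot{\mathbf y}_i=\mathbf 0$. Since each weight is positive on a set of positive measure, we also get $\mathbf h_i^\top\mathbf y_i=0$, and $j\in U$ with $\mathbf y_j=\mathbf y_i$ for every $j\in\Omega_i$. Following arcs backwards, the unit vector $\mathbf y_i$ is orthogonal to every upstream $\mathbf h_j$. This contradicts Assumption 1. □

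*Proof of Theorem 1.* **Step 1: Boundedness.** Let $\boldsymbol\Phi(t,s)=(\mathbf I-\alpha_{t-1}\mathbf A_{t-1})\cdots(\mathbf I-\alpha_s\mathbf A_s)$ and

$$D_m=\max_{2^m\le t\le2^{m+1}}\Big\|\sum_{s=2^m}^{t-1}\alpha_s\boldsymbol\gamma_s\Big\|.$$

Doob's inequality gives $\mathbb ED_m^2\le C2^{-m}$. By the Borel–Cantelli lemma, a.s. $D_m\le m2^{-m/2}$ eventually. The weights are bounded by a constant, so Lemma 2 and (8) give, for large $m$,

$$\|\mathbf e^t-\boldsymbol\Phi(t,2^m)\mathbf e^{2^m}\|_*\le CD_m,\qquad 2^m\le t\le2^{m+1}. \tag{10}$$

Since these propagators are nonexpansive and $\sum_mD_m<\infty$, the errors are a.s. bounded.

**Step 2: Contraction.** Put $\tau_t=\sum_{s<t}\alpha_s$, so that $\tau_t-\log t$ converges. Regard the weights and conditional gains as step functions, constant on $[\tau_t,\tau_{t+1})$, and let $\mathbf X$ be the resulting flow. For large $r$, the matrices $\mathbf I-\alpha_r\mathbf A_r$ and $e^{-\alpha_r\mathbf A_r}$ are nonexpansive and differ by $O(\alpha_r^2)$. Hence, for large $s$,

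$$\|\boldsymbol\Phi(t,s)-\mathbf X(\tau_t,\tau_s)\|_*\le C/s. \tag{11}$$

Fix a sample path outside a null set. By boundedness and (7), there is $\delta>0$ with $w_{ij}^t\ge\delta\kappa_{ij}^t$ and $c_i^t\ge\delta$. By Assumption 3 and $0\le\kappa_{ij}^r\le1$, there is $p>0$ such that, for large $t$ and all $s<t$,

$$\sum_{r=s}^{t-1}\alpha_r\kappa_{ij}^r\ge\frac1t\Big(\sum_{r<t}\kappa_{ij}^r-s\Big)\ge p-\frac st .$$

So for some $T$ and $\varepsilon>0$, every weight has integral at least $\varepsilon$ over every sufficiently late interval of length $T$.

Choose an integer $l>NT/\log2$. Lemma 2, (10) and (11) give

$$\|\mathbf e^{2^{m+l}}\|_*\le\rho\|\mathbf e^{2^m}\|_*+o(1)$$

with $\rho<1$. Therefore $\mathbf e^{2^m}\to\mathbf 0$, and (10) completes the proof. □

### 3.2 Asymptotic normality

Let $\boldsymbol\mu^t,\mathbf g^t\in\mathbb R^N$ have entries $\sum_{j\in\Omega_i}\mu_{ij}^t$ and $\sum_{j\in\Omega_i}g_{ij}^t$, and let $\mathbf V_t=\boldsymbol\mu^t(\boldsymbol\mu^t)^\top+\mathbf g^t(\mathbf g^t)^\top$. Let $\mathbf R$ be the covariance of $\Psi_{\rm o}(\mathbf n^t)$, with $\Psi_{\rm o}$ applied entrywise. Define

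$$\bar{\mathbf A}_t=\mathbf A\big((b\,\mathbb Eg_{ij}^t),(af_i'(0))\big),\qquad \boldsymbol\Gamma_t=a^2\mathbf H^\top\mathbf R\mathbf H+\frac{\pi^2b^2}{8\lambda^2}\,\mathbb E\mathbf V_t\otimes\mathbf I_M. \tag{12}$$

Form $\bar{\boldsymbol\Phi}$ from $\bar{\mathbf A}_t$ as $\boldsymbol\Phi$ was formed from $\mathbf A_t$, and put

$$\mathbf C_{t,s}=\sqrt t\,\alpha_s\bar{\boldsymbol\Phi}(t,s+1),\qquad \mathbf S_t=\sum_{s<t}\mathbf C_{t,s}\boldsymbol\Gamma_s\mathbf C_{t,s}^\top. \tag{13}$$

We say that the links *obey the strong law* if the time averages of all $g_{ij}^t-\mathbb Eg_{ij}^t$ and of $\mathbf V_t-\mathbb E\mathbf V_t$ tend to zero a.s. This holds for deterministic link states, for states that are independent in time with arbitrary laws, and for stationary ergodic states.

**Theorem 2 (Rate and asymptotic normality).** *Let Assumptions 1–3 hold, let $b_t=b$ and $\lambda_t=\lambda$, and fix the ratio $b/a$.*

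1. *Let Assumption 4 hold. There is $a_0$, depending only on $b/a$, $\kappa_0$, the graph and the observation model, such that for $a\ge a_0$ the sequence $\sqrt t\,\mathbf e^t$ is bounded in probability and is $O(\log t)$ a.s.*
2. *If, in addition, the links obey the strong law, then $\{\mathbf S_t\}$ is bounded. For every bounded continuous $F$ and a standard normal vector $\mathbf Z$,*
$$\mathbb EF(\sqrt t\,\mathbf e^t)-\mathbb EF(\mathbf S_t^{1/2}\mathbf Z)\to0.$$
3. *Without Assumption 4, let the link states be jointly stationary and ergodic, so that $\bar{\mathbf A}_t=\bar{\mathbf A}$ and $\boldsymbol\Gamma_t=\boldsymbol\Gamma$. The matrix $\boldsymbol\Sigma=\frac12\mathbf I-\bar{\mathbf A}$ is stable for large $a$. Whenever it is stable,*
$$\sqrt t\,\mathbf e^t\Rightarrow\mathcal N(\mathbf 0,\mathbf S),\qquad \mathbf S=\int_0^\infty e^{\boldsymbol\Sigma v}\boldsymbol\Gamma e^{\boldsymbol\Sigma^\top v}dv. \tag{14}$$

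Part 2 applies to an individual noise sequence, even one whose empirical statistics do not converge. Part 3 needs no mixing condition. In (12), raising $\lambda$ reduces the link noise term without changing $\bar{\mathbf A}_t$ or the transmit power. The price, visible in (7), is a weaker pull between distant estimates.

*Proof.* **Step 1: The rate.** By Theorem 1, eventually $w_{ij}^t\ge b\kappa_{ij}^t/2$ and $c_i^t\ge af_i'(0)/2$. Tile a late $\tau$-interval of length $1/a$ by the windows of Assumption 4. This shows that the integral of $\kappa_{ij}$ over it is at least $\kappa_0/(2a)$.

After the time change $\tau\mapsto a\tau$, Lemma 2 applies with $T=1$ and with $L,\varepsilon$ independent of $a$. So each late $\tau$-interval of length $N/a$ contracts by a factor $\rho<1$ that does not depend on $a$. A late dyadic block has $\tau$-length above $1/2$. By (11), for $a\ge a_0$, a.s. eventually

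$$\|\boldsymbol\Phi(2^{m+1},2^m)\|_*\le\rho^{\lfloor a/(2N)\rfloor}+o(1)\le\tfrac12. \tag{15}$$

Iterating (10), we obtain a.s.

$$2^{m/2}\|\mathbf e^{2^m}\|_*\le o(1)+C\sum_{k<m}2^{-(m-k)/2}\,2^{k/2}D_k .$$

The sum has bounded expectation and is $O(m)$ a.s. Together with (10), this proves part 1.

**Step 2: Stability of the mean system.** In part 2, summation by parts shows that the integrals of $\kappa_{ij}-\mathbb Eg_{ij}$ over late $\tau$-intervals of fixed length tend to zero. Hence (15) holds for $\bar{\boldsymbol\Phi}$ too.

In part 3, we have $\mathbb Eg_{ij}^t>0$. Lemma 2 with constant weights shows that the eigenvalues of $\bar{\mathbf A}$ have positive real parts. They scale with $a$, so $\boldsymbol\Sigma$ is stable for large $a$.

Under the hypotheses of either part, there is therefore $\beta\in(1/2,1)$ with

$$\|\bar{\boldsymbol\Phi}(t,s)\|\le C(s/t)^\beta,\qquad1\le s\le t. \tag{16}$$

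In particular, $\{\mathbf S_t\}$ is bounded.

**Step 3: Replacing $\mathbf A_t$ by $\bar{\mathbf A}_t$.** These matrices are close only on average, so we change variables. Let $\mathbf B_t=\alpha_t\sum_{s\le t}(\mathbf A_s-\bar{\mathbf A}_s)$ and $\mathbf B_{-1}=\mathbf 0$. The matrix $\mathbf B_t$ is bounded and $\mathcal F_t$-measurable. It tends to zero a.s., by (7), Theorem 1 and the strong law.

Set $\mathbf u^t=(\mathbf I+\mathbf B_{t-1})\mathbf e^t$. The identity $\alpha_t(\mathbf A_t-\bar{\mathbf A}_t)=\mathbf B_t-(1-\alpha_t)\mathbf B_{t-1}$ turns (6) into

$$\mathbf u^{t+1}=(\mathbf I-\alpha_t\bar{\mathbf A}_t)\mathbf u^t+\alpha_t\mathbf K_t\mathbf e^t+\alpha_t(\mathbf I+\mathbf B_t)\boldsymbol\gamma_t,$$

where $\mathbf K_t=\bar{\mathbf A}_t\mathbf B_{t-1}-\mathbf B_{t-1}-\mathbf B_t\mathbf A_t\to\mathbf 0$ a.s. Define

$$\mathbf v^t=t^{-1/2}\sum_{s<t}\mathbf C_{t,s}(\mathbf I+\mathbf B_s)\boldsymbol\gamma_s,\qquad\boldsymbol\Delta^t=\mathbf u^t-\mathbf v^t .$$

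By (16) and orthogonality, $\mathbb E\|\mathbf v^t\|^2\le C/t$.

Given $\varepsilon>0$, there is an a.s. finite $T$ such that $\|\mathbf K_t\mathbf e^t\|\le\varepsilon(\|\boldsymbol\Delta^t\|+\|\mathbf v^t\|)$ for $t\ge T$. Variation of constants gives

$$t^\beta\|\boldsymbol\Delta^t\|\le CT^\beta\|\boldsymbol\Delta^T\|+C\varepsilon\sum_{s=T}^{t-1}s^{\beta-1}\big(\|\boldsymbol\Delta^s\|+\|\mathbf v^s\|\big).$$

Fix $\beta'\in(1/2,\beta)$. When $C\varepsilon\le\beta-\beta'$, the discrete Gronwall inequality yields

$$\|\boldsymbol\Delta^t\|\le C(T/t)^{\beta'}\|\boldsymbol\Delta^T\|+C\varepsilon\sum_{s=1}^{t-1}(s/t)^{\beta'}\frac{\|\mathbf v^s\|}{s}.$$

The first term is $o(t^{-1/2})$ a.s., and the second has expectation at most $C\varepsilon t^{-1/2}$. As $\varepsilon$ is arbitrary, $\sqrt t\,\boldsymbol\Delta^t\to\mathbf 0$ in probability. Since $\mathbf B_t\to\mathbf 0$, the same holds for $\sqrt t(\mathbf e^t-\mathbf v^t)$.

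**Step 4: Replacing the noise.** Let $\vartheta_*^t$ and $q_*^t$ be given by (2) with $\boldsymbol\theta^*$ in place of $\mathbf x_i^t$. Define the martingale difference

$$\boldsymbol\gamma_t^0=a\mathbf H^\top\Psi_{\rm o}(\mathbf n^t)-\frac{\pi b}{2\lambda}\sin\vartheta_*^t\,(\boldsymbol\mu^t+q_*^t\mathbf g^t)\otimes\boldsymbol\omega_t .$$

We have $|\vartheta_i^t-\vartheta_*^t|\le\lambda\|\boldsymbol\omega_t\|\|\mathbf e_i^t\|$. The same quantity bounds the probability, over $\phi_t$, that $q_i^t\ne q_*^t$. For bounded $\Psi_{\rm o}$, monotonicity gives $\mathbb E|\Psi_{\rm o}(n_i^t-u)-\Psi_{\rm o}(n_i^t)|^2\le C|f_i(u)|$. For the identity, the innovation parts of $\boldsymbol\gamma_t$ and $\boldsymbol\gamma_t^0$ coincide.

Thus the conditional second moment of $(\mathbf I+\mathbf B_t)\boldsymbol\gamma_t-\boldsymbol\gamma_t^0$ tends to zero a.s. It is bounded, so its expectation tends to zero. With $\mathbf W_{t,s}=\mathbf C_{t,s}\boldsymbol\gamma_s^0$, (16) and orthogonality give $\sqrt t\,\mathbf v^t-\sum_{s<t}\mathbf W_{t,s}\to\mathbf 0$ in $L^2$.

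**Step 5: The limit law.** Modulo $2\pi$, the angle $\vartheta_*^t$ is uniform and independent of $\boldsymbol\omega_t$. Averaging $\boldsymbol\gamma_t^0(\boldsymbol\gamma_t^0)^\top$ over $(\boldsymbol\omega_t,\phi_t)$ therefore gives

$$a^2\mathbf H^\top\Psi_{\rm o}(\mathbf n^t)\Psi_{\rm o}(\mathbf n^t)^\top\mathbf H+\frac{\pi^2b^2}{8\lambda^2}\mathbf V_t\otimes\mathbf I_M .$$

The deviation from this average is a martingale difference bounded in $L^2$, because the term quadratic in $\Psi_{\rm o}$ cancels. The strong laws for martingales, for i.i.d. variables and for the links now give

$$\sum_{s<t}\big(\boldsymbol\gamma_s^0(\boldsymbol\gamma_s^0)^\top-\boldsymbol\Gamma_s\big)=o(t)\quad\text{a.s.} \tag{17}$$

Fix $\varepsilon\in(0,1)$. By (16), $\limsup_t\sum_{s<\varepsilon t}\mathbb E\|\mathbf W_{t,s}\|^2\le C\varepsilon^{2\beta-1}$. Uniformly for $s\ge\varepsilon t$, we have $\|\mathbf C_{t,s}\|=O(t^{-1/2})$ and $\|\mathbf C_{t,s+1}-\mathbf C_{t,s}\|=O(t^{-3/2})$. Summation by parts with (17), followed by $\varepsilon\to0$, shows that

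$$\sum_{s<t}\mathbf W_{t,s}\mathbf W_{t,s}^\top-\mathbf S_t\to\mathbf 0\quad\text{in probability.}$$

The variables $\|\boldsymbol\gamma_s^0\|^2$ are uniformly integrable, so the same split gives $\mathbb E\max_{s<t}\|\mathbf W_{t,s}\|^2\to0$.

Apply the martingale central limit theorem (Supplementary material A) along any subsequence on which $\mathbf S_t$ converges. This proves part 2. In part 3, $\sqrt t\,\mathbf C_{t,s}-(s/t)^{\bar{\mathbf A}-\mathbf I}\to\mathbf 0$ uniformly for $s\ge\varepsilon t$. Hence $\mathbf S_t\to\int_0^1x^{\bar{\mathbf A}-\mathbf I}\boldsymbol\Gamma x^{\bar{\mathbf A}^\top-\mathbf I}dx$, which is (14) with $x=e^{-v}$. □

### 3.3 Asymptotic efficiency

We now compare (3) with the centralized recursion

$$\hat{\boldsymbol\theta}^{t+1}=\hat{\boldsymbol\theta}^t+\frac{a\alpha_t}{N}\sum_{i=1}^N\mathbf h_i(z_i^t-\mathbf h_i^\top\hat{\boldsymbol\theta}^t),\qquad\hat{\boldsymbol\theta}^0=\mathbf 0. \tag{18}$$

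**Theorem 3 (Agreement with the centralized estimator).** *Let Assumptions 1–4 hold, with $\Psi_{\rm o}$ the identity. Let the graph be undirected and connected, with $\kappa_{ij}^t=\kappa_{ji}^t$ for all edges and times. Put*

$$\ell_t=\log(t+3),\qquad b_t=\ell_t^{1/8},\qquad\lambda_t=\ell_t^{1/4}.$$

*If $\mathbf B=a\mathbf G/N\succ\frac12\mathbf I$, then for every $i$,*

$$\sqrt t\,(\mathbf x_i^t-\hat{\boldsymbol\theta}^t)\to\mathbf 0\quad\text{a.s.}$$

**Corollary 1.** *In this setting, suppose the agents know $\mathbf G$. Let them run (3) with $a=1$ and regressors $(\mathbf G/N)^{-1/2}\mathbf h_i$, and report $\check{\mathbf x}_i^t=(\mathbf G/N)^{-1/2}\mathbf x_i^t$. Then $\check{\mathbf x}_i^t$ differs from the centralized least squares estimate by $o(t^{-1/2})$ a.s. If $\mathbf n^t$ has covariance $\sigma_{\rm obs}^2\mathbf I$, then*

$$\sqrt t\,(\check{\mathbf x}_i^t-\boldsymbol\theta^*)\Rightarrow\mathcal N(\mathbf 0,\sigma_{\rm obs}^2\mathbf G^{-1}).$$

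The corollary holds because the new regressors give $\mathbf B=\mathbf I$, and (18) is then exactly least squares. For Gaussian observations, the limit covariance is the Cramér–Rao bound of a fusion center that sees all the data. Reciprocity holds in the model of [1], where all arcs have the same noise law.

*Proof of Theorem 3.* The constants $C,\delta>0$ in pathwise bounds may depend on the sample path.

**Step 1: Windows.** Let $t_0=1$ and $t_{k+1}=t_k+\lceil t_k/b_{t_k}\rceil$, and write $\sum_{(k)}$ for a sum over $t_k\le t<t_{k+1}$. Within a window, $\alpha_t$ and $\ell_t$ vary by a factor $1+o(1)$. These windows are much longer than those of Assumption 4, so

$$\sum_{(k)}\alpha_tb_t\to1,\qquad\liminf_k\sum_{(k)}\alpha_tb_t\kappa_{ij}^t\ge\kappa_0. \tag{19}$$

In particular, $\sum_{(k)}\alpha_t\|\mathbf A_t\|$ is bounded. By Lemma 5 (Supplementary material B) and summation by parts, a.s.

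$$D_k':=\max_{t_k\le t\le t_{k+1}}\Big\|\sum_{s=t_k}^{t-1}\alpha_s\boldsymbol\gamma_s\Big\|=o(t_k^{-1/2}). \tag{20}$$

**Step 2: The errors fall below $1/\lambda_t$.** By reciprocity, $\mathbf A_t$ is symmetric, and $\mathbf 0\preceq\alpha_t\mathbf A_t\preceq\mathbf I$ for large $t$. Hence $\mathbb E[\|\mathbf e^{t+1}\|^2\mid\mathcal F_t]\le\|\mathbf e^t\|^2+O(\alpha_t^2)$, with a deterministic constant. By supermartingale convergence, the errors are a.s. bounded.

Now (7) gives $w_{ij}^t\ge\delta b_t\kappa_{ij}^t/\ell_t$. The matrix (5) with unit weights is positive definite, by connectivity and Assumption 1. Since $b_t\le\ell_t$, (19) implies $\sum_{(k)}\alpha_t\mathbf A_t\succeq(\delta/\ell_{t_k})\mathbf I$ for large $k$, after decreasing $\delta$. Lemma 3, (8) and (20) then give, with a smaller $\delta$,

$$\|\mathbf e^{t_{k+1}}\|\le(1-\delta/\ell_{t_k})\|\mathbf e^{t_k}\|+o(t_k^{-1/2}).$$

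Since $\ell_{t_{k+1}}-\ell_{t_k}\to0$, the numbers $r_k=\ell_{t_k}\|\mathbf e^{t_k}\|$ eventually satisfy

$$r_{k+1}\le\Big(1-\frac{\delta}{2\ell_{t_k}}\Big)r_k+o(1/\ell_{t_k}),$$

and $\sum_k1/\ell_{t_k}=\infty$. Thus $r_k\to0$. Inside a window, (8) gives

$$\|\mathbf e^t\|\le\|\mathbf e^{t_k}\|+CD_k'. \tag{21}$$

It follows that $\lambda_t\|\mathbf e^t\|\to0$. By (7), eventually $w_{ij}^t\ge b_t\kappa_{ij}^t/2$.

**Step 3: The network average.** Let $\bar{\mathbf e}^t=N^{-1}\sum_i\mathbf e_i^t$. Let $\tilde{\mathbf e}^t=\boldsymbol\Pi\mathbf e^t$, where $\boldsymbol\Pi$ is the orthogonal projection that subtracts the block average. Put $Z_t=\max_{s\le t}\sqrt s\,\|\tilde{\mathbf e}^s\|$.

The consensus drift cancels in the average. Therefore both $\mathbf u^t=\hat{\boldsymbol\theta}^t-\boldsymbol\theta^*$ and $\bar{\mathbf e}^t-\mathbf u^t$ obey $\mathbf y^{t+1}=(\mathbf I-\alpha_t\mathbf B)\mathbf y^t+\alpha_t\mathbf p_t$. Their inputs $\mathbf p_t$ are, respectively,

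$$\frac aN\sum_i\mathbf h_in_i^t\qquad\text{and}\qquad\frac1N\sum_i\big([\boldsymbol\eta_t]_i-a\mathbf h_i\mathbf h_i^\top\tilde{\mathbf e}_i^t\big). \tag{22}$$

The partial sums of the first are $O(\sqrt{t\log\log t})$, by the Hartman–Wintner law of the iterated logarithm. Those of the second are $O((1+Z_t)\sqrt t)$, by Lemma 5. Lemma 4 gives $\sqrt t\,\|\mathbf e^t\|=O(Z_t+\sqrt{\log\log t})$, and hence

$$\sqrt t\,\|\mathbf e^t\|/b_t=o(1+Z_t). \tag{23}$$

**Step 4: The disagreement.** With $\mathbf L_t=\mathbf A(w^t,0)$,

$$\tilde{\mathbf e}^{t+1}=(\mathbf I-\alpha_t\mathbf L_t)\tilde{\mathbf e}^t+\alpha_t\boldsymbol\Pi(\boldsymbol\gamma_t-a\mathbf H^\top\mathbf H\mathbf e^t).$$

By Step 2, (19) and connectivity, $\sum_{(k)}\alpha_t\mathbf L_t\succeq\delta\boldsymbol\Pi$ for large $k$. Lemma 3, applied on the range of $\boldsymbol\Pi$, gives a fixed contraction factor $\rho<1$ per window. By (20), (21) and (23), the partial sums of the input over window $k$ are $o((1+Z_{t_k})/\sqrt{t_k})$.

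Put $\zeta_k=\sqrt{t_k}\,\|\tilde{\mathbf e}^{t_k}\|/(1+Z_{t_k})\le1$. Since $Z_t$ is nondecreasing and $t_{k+1}/t_k\to1$, (8) gives $\zeta_{k+1}\le\rho\zeta_k+o(1)$. So $\zeta_k\to0$. Applying (8) inside the windows, we get

$$\sqrt t\,\|\tilde{\mathbf e}^t\|=o(1+Z_t).$$

If $Z_t$ were unbounded, this would fail at its record times. Hence $Z_t$ is bounded and $\sqrt t\,\tilde{\mathbf e}^t\to\mathbf 0$. The second input in (22) now has partial sums $o(\sqrt t)$, and Lemma 4 gives $\sqrt t(\bar{\mathbf e}^t-\mathbf u^t)\to\mathbf 0$. □

**Remark 2.** Shared randomness cannot be removed from Theorem 1, by the symmetrization argument for arbitrarily varying channels [15]. Take $M=1$, $h_1=0$, $h_2=1$ and one additive link from agent 2 to agent 1. Consider any protocol with bounded signals and only private randomness. When $\theta^*=0$, let the noise be an independent copy of the signal sequence sent when $\theta^*=1$, and vice versa. The noise is bounded, yet agent 1 sees the same law in both cases.

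For a given noise law independent of the whole sequence $(\boldsymbol\omega_t,\phi_t)$, no secrecy is needed. By Fubini's theorem, almost every realization of the sequence can be fixed and published, and Theorems 1 and 3 then hold for Lebesgue-almost every $\boldsymbol\theta^*$.

## 4 Analytical examples

Examples 1–3 compare (3), using $\Psi=\tanh$, with the estimator of [1]. For the latter, $a$ and $b'$ denote the step-size constants, $\varphi'(0)$ the mean slope of its nonlinearity, and $\sigma^2$ its effective noise variance.

**Example 1: Asymmetric noise.** Let $M=1$, and let the additive noise be i.i.d. with a continuous law, mean zero and $\mathbb P(\xi>0)\ne1/2$. Use the sign nonlinearity in [1]. On the event that the estimates converge to $\theta^*$, the conditional mean increment of agent $i$ is $-\alpha_t(b'|\Omega_i|\,\mathbb E\operatorname{sign}\xi+o(1))$. These means have a divergent sum, while the martingale part converges. So this event has probability zero. Theorems 1–3 all allow such noise.

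**Example 2: Covariance in the model of [1].** Let $\mathbf L$ be the Laplacian of a connected graph with $N\ge2$. The covariance in [1] is (14) with

$$\bar{\mathbf A}=a\mathbf H^\top\mathbf H+b'\varphi'(0)\,\mathbf L\otimes\mathbf I_M,\qquad\boldsymbol\Gamma=a^2\sigma_{\rm obs}^2\mathbf H^\top\mathbf H+b'^2\sigma^2\operatorname{Diag}(|\Omega_i|)\otimes\mathbf I_M .$$

In (3), all conditional gains equal one constant $\kappa>0$. Choosing $b=b'\varphi'(0)/\kappa$ gives the same $\bar{\mathbf A}$. By (12), the positive definite link term in $\boldsymbol\Gamma$ is replaced by $O(\lambda^{-2})$. For large $\lambda$, our covariance is thus strictly smaller in the positive definite order. This comparison does not require the agents to know $\mathbf G$.

**Example 3: Dependence on the network size.** In Example 2, take $M=1$, $h_i=h$ and a $d$-regular graph with Laplacian eigenvalues $l_i$. The average per-agent variance of [1] is

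$$\frac1N\sum_{i=1}^N\frac{a^2h^2\sigma_{\rm obs}^2+b'^2d\sigma^2}{2ah^2+2b'\varphi'(0)l_i-1}.$$

Put $u=ah^2+b'd\varphi'(0)$ and $J=h^2/\sigma_{\rm obs}^2+d\varphi'(0)^2/\sigma^2$. By the Cauchy–Schwarz inequality, the numerator is at least $u^2/J$. The $l_i$ have mean $d$, so Jensen's inequality bounds the variance below by $u^2/(J(2u-1))\ge1/J$.

This bound holds for all admissible $a,b'$ and does not depend on $N$. Corollary 1 gives $\sigma_{\rm obs}^2/(Nh^2)$. For a fixed degree and nonlinearity, the improvement is at least a constant times $N$.

**Example 4: Non-additive links.** Assumption 3(2) holds whenever $\Psi$ is nondecreasing and $Y_{ij}^t(1)\ge Y_{ij}^t(-1)$. This includes unknown nonnegative fading, saturation, quantization and packet loss. For bit flips with conditional probability $p_{ij}^t\le1/2$ and $\Psi=\operatorname{sign}$, we have $\kappa_{ij}^t=1-2p_{ij}^t$. Assumption 3(3) then says that the upper time average of $p_{ij}^t$ is below $1/2$.

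## 5 Conclusion

A one-bit message with a shared random frequency and phase makes the mean consensus step point in the right direction on any link with nonnegative conditional gain. Under the stated gain conditions, this extends a.s. convergence and asymptotic normality to directed graphs and to asymmetric, non-stationary noise. With reciprocal gains, finite observation variance and a known Gram matrix, it also yields the centralized least squares covariance.

The results are asymptotic, and the schedules in Theorem 3 grow very slowly. We leave open finite-time bounds, and efficiency without reciprocity for recursions that store only the estimate.

## Supplementary material

### A. Some results on martingales

We use three standard facts from [17, Chapters 2 and 3], stated for vectors.

*Central limit theorem.* For each $t$, let $\mathbf W_{t,s}$, $s<t$, be martingale differences for a common filtration. Suppose that $\mathbb E\max_s\|\mathbf W_{t,s}\|^2\to0$, and that $\sum_s\mathbf W_{t,s}\mathbf W_{t,s}^\top$ converges in probability to a constant matrix $\mathbf S$. Then $\sum_s\mathbf W_{t,s}\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$.

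*Burkholder's inequality.* For martingale differences $\mathbf X_r$ and $p\ge2$,

$$\mathbb E\max_k\Big\|\sum_{r\le k}\mathbf X_r\Big\|^p\le C_p\Big(\sum_r(\mathbb E\|\mathbf X_r\|^p)^{2/p}\Big)^{p/2}.$$

*Rosenthal's inequality.* If the $\mathbf X_r$ are also independent, the left side is at most $C_p\big[(\sum_r\mathbb E\|\mathbf X_r\|^2)^{p/2}+\sum_r\mathbb E\|\mathbf X_r\|^p\big]$.

### B. Lemmas for Theorem 3

The first lemma is a standard persistence-of-excitation estimate.

**Lemma 3.** *Let $\mathbf P_1,\dots,\mathbf P_n$ be symmetric, with $\mathbf 0\preceq\mathbf P_r\preceq\mathbf I$, $\sum_r\|\mathbf P_r\|\le K$ and $\sum_r\mathbf P_r\succeq\varepsilon\mathbf I$. Then*

$$\|(\mathbf I-\mathbf P_n)\cdots(\mathbf I-\mathbf P_1)\|^2\le1-\varepsilon/(1+K)^2.$$

*Proof.* Let $\mathbf y_{r+1}=(\mathbf I-\mathbf P_r)\mathbf y_r$ with $\|\mathbf y_1\|=1$, and let $Q=\sum_r\mathbf y_r^\top\mathbf P_r\mathbf y_r$. Since $\mathbf P_r^2\preceq\mathbf P_r$, we have $\|\mathbf y_{n+1}\|^2\le1-Q$. The Cauchy–Schwarz inequality gives $\|\mathbf y_r-\mathbf y_1\|\le\sum_l\|\mathbf P_l\mathbf y_l\|\le\sqrt{KQ}$. By Minkowski's inequality,

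$$\sqrt\varepsilon\le\Big(\sum_r\mathbf y_1^\top\mathbf P_r\mathbf y_1\Big)^{1/2}\le\sqrt Q+\sqrt K\sqrt{KQ}.$$

Hence $Q\ge\varepsilon/(1+K)^2$. □

**Lemma 4.** *Let $\mathbf B\succ\frac12\mathbf I$ be symmetric, let $\mathbf y^{t+1}=(\mathbf I-\alpha_t\mathbf B)\mathbf y^t+\alpha_t\mathbf p_t$, and put $\mathbf Q_t=\sum_{s<t}\mathbf p_s$. If $\mathbf Q_t=O(K_t\sqrt t)$ with $K_t\ge1$ nondecreasing, then $\mathbf y^t=O(K_t/\sqrt t)$. If $\mathbf Q_t=o(\sqrt t)$, then $\mathbf y^t=o(1/\sqrt t)$.*

*Proof.* For $t\ge1$, the vector $\mathbf r_t=t\mathbf y^t-\mathbf Q_t$ satisfies

$$\mathbf r_{t+1}=\mathbf r_t+(\mathbf I-\mathbf B)(\mathbf r_t+\mathbf Q_t)/t .$$

Let $\beta>1/2$ be the least eigenvalue of $\mathbf B$. For large $t$, $\|\mathbf I+(\mathbf I-\mathbf B)/t\|=1+(1-\beta)/t$. Therefore

$$\|\mathbf r_t\|\le Ct^{1-\beta}\Big(1+\sum_{1\le s<t}s^{\beta-2}\|\mathbf Q_s\|\Big),$$

which gives both claims. □

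**Lemma 5.** *In the setting of Theorem 3, a.s.,*

$$\sum_{s<t}\boldsymbol\eta_s=o(\sqrt t),\qquad\max_{t_k\le t\le t_{k+1}}\Big\|\sum_{s=t_k}^{t-1}\mathbf n^s\Big\|=o(\sqrt{t_k}).$$

*Proof.* All moments of $\boldsymbol\omega_s$ are finite, so Lemma 1 gives $(\mathbb E\|\boldsymbol\eta_s\|^{20})^{1/10}\le C\ell_s^{-1/4}$. By Burkholder's inequality,

$$\mathbb E\max_{t\le2^m}\Big\|2^{-m/2}\sum_{s<t}\boldsymbol\eta_s\Big\|^{20}\le Cm^{-5/2}.$$

This is summable in $m$, which proves the first claim.

For the second, consider the windows with $t_k\in[2^m,2^{m+1})$. There are $O(m^{1/8})$ of them, each has length $O(2^mm^{-1/8})$, and all end before $2^{m+2}$. On them, replace $\mathbf n^s$ by $\mathbf n^s\mathbf 1\{\|\mathbf n^s\|^2\le2^m\}$.

Finite variance gives $\sum_m2^m\mathbb P(\|\mathbf n^0\|^2>2^m)<\infty$, so a.s. the replacement changes nothing for large $m$. The truncated vectors have mean $O(2^{-m/2})$, so centering them changes each window sum by $o(2^{m/2})$.

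Apply Rosenthal's inequality with $p=20$ to each window, and add over the windows. The twentieth moments of the centered maxima, each maximum divided by $2^{m/2}$, total at most

$$Cm^{-9/8}+C2^{-9m}\,\mathbb E\big[\|\mathbf n^0\|^{20}\mathbf 1\{\|\mathbf n^0\|^2\le2^m\}\big].$$

The first term is summable in $m$, and the second sums to at most $C\,\mathbb E\|\mathbf n^0\|^2$. The normalized maxima therefore tend to zero a.s. □
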